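# A channel under coordinated jamming and eavesdropping attack: the price of coordination and the uncomputability of the secrecy capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite arbitrarily varying wiretap channels (AVWCs) whose jammer chooses each state as a function of the eavesdropper's past outputs. Codes are uncorrelated, and the criteria are average error and strong secrecy. If the channel to the intended receiver is not symmetrizable, this coordination lowers the secrecy capacity by at most $\log\log|\mathcal S|+2\log\log|\mathcal A|+6$ bits, where the state set $\mathcal S$ and the input alphabet $\mathcal A$ have at least two elements. This bound is asymptotically attained. Our main result is that the secrecy capacity under coordinated attack is uncomputable as a function of the channel, with the alphabets part of the input. With $N=\max\{|\mathcal A|,|\mathcal S|\}$, one algorithm approximates it to within $O(\log\log N)$, and no algorithm achieves a computable error bound of order $o(\log\log N)$. The proof uses an auxiliary channel on which switching between states does not pay for the attacker.

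## I. Introduction

In an arbitrarily varying wiretap channel (AVWC), a jammer selects the state of every channel use while an eavesdropper listens. Wiese, Nötzel and Boche [1] determined the correlated random coding secrecy capacity $R_S^*$ of this channel by a multi-letter formula. They assume that the eavesdropper passes nothing on to the jammer, so the state sequence is fixed before transmission.

A single intruder with a transmitter and a receiver is not bound by this assumption. Having observed $z_1,\ldots,z_{i-1}$, it can choose the next state as

$$s_i=\sigma_i(z_1,\ldots,z_{i-1}).\tag{1}$$

We call this a *coordinated attack* and ask two questions. How much of $R_S^*$ survives it? And can the remaining capacity be calculated, by a single-letter formula or in any other way? The second question is raised in [1] for uncoordinated attacks.

If the channel to the intended receiver is not symmetrizable, we show that the loss is at most doubly logarithmic in the numbers of states and inputs. The leading constant of our bound is optimal. On the channels which show this, coordination takes away asymptotically half of the capacity.

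The main result answers the second question in the negative. No algorithm approximates the capacity of every finite AVWC under coordinated attack to within a constant. The doubly logarithmic accuracy of our single-letter estimate cannot even be improved to any computable bound of smaller order.

The obstacle to a hardness proof is the freedom of an AVWC attacker to switch states. A code cannot treat the states as separate receivers, and a reduction needs many such receivers. Our central construction, the *ladder channel*, removes this obstacle. Its jammer is rewarded for predicting a part of the input, which forces the sender to make that part random. A chain of registers then makes switching unprofitable against a suitable code, while constant attack patterns already give a matching converse. As a result, the capacity encodes an arbitrary signed sum of multi-letter mutual informations. We show that maximizing such sums is uncomputable, using MIP\*=RE [11].

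Earlier work on uncoordinated attacks includes [2]–[5]. In [4], the uncorrelated coding secrecy capacity is shown to equal $R_S^*$ in the non-symmetrizable case. Goldfeld, Cuff and Permuter [5] give single-letter bounds, and our Lemma 6 extends their lower bound to the attacks (1). The jammer of [6] knows the correlated randomness but no channel outputs. Dependence on the outputs is expressly excluded in [7, Remark 6]. Jammers with observations are treated in [8] for parallel links, in [9] for non-causal noisy observations, and in [10] for authentication. That an attacker with a sufficiently noisy view is effectively blind is the theme of [9]. The role of entropy against an opponent who watches past moves is familiar from repeated games [14].

Uncomputability has recently been proved for Gaussian networks by Wydaeghe [12] and for quantum capacity by Xiao [13]. Neither result concerns a classical wiretap channel. We owe to [12] the question of the best computable approximation order and the representation of projections by Gaussian inputs. Differentiating an entropy to reach conditional covariances is a step of [13].

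*Paper outline:* Section II fixes notation. Section III defines the model and states the results, which are discussed in Section IV. Section V introduces the ladder channel and derives uncomputability from bounds on its capacity. Sections VI and VII contain the achievability proofs and Section VIII the converses. Section IX concludes. Two lemmas are proved in the appendices.

## II. Notation and Basic Definitions

Logarithms have base 2. The set of probability distributions on a finite set $\mathcal S$ is $\mathcal P(\mathcal S)$, and mutual information is written $I(X\wedge Y)$. For $p\in[0,1]$ we put $\hat p:=\min\{p,1-p\}$. A channel is *rational* if its alphabets are finite and its transition probabilities are rational. Strings of $f$ bits are identified with elements of the field $\mathbb F_{2^f}$.

A *length function* on $\{0,1\}^a$ is a map $\lambda$ into $\{1,\ldots,a+1\}$ with $\sum_\alpha2^{-\lambda(\alpha)}\le1$. By Kraft's theorem, its values are the word lengths of a prefix code.

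A *metric* for a random variable $\bar U$ is a function $\rho(u,y)\ge0$ with $\mathbb E\rho(\bar U,y)=1$ for all $y$. We use the variational formula

$$I(\bar U\wedge Y)=\max_\rho\mathbb E\log\rho(\bar U,Y).\tag{2}$$

## III. Arbitrarily Varying Wiretap Channels under Coordinated Attack

An AVWC $\mathfrak Q$ is a family of stochastic matrices $Q_s:\mathcal A\to\mathcal P(\mathcal B\times\mathcal C)$, $s\in\mathcal S$, with all four sets finite. The marginals $W_s$ on $\mathcal B$ and $V_s$ on $\mathcal C$ lead to the receiver and the eavesdropper, respectively. We put $|\mathfrak Q|:=\max\{|\mathcal A|,|\mathcal S|,4\}$. We call $\mathfrak Q$ *symmetrizable* if some stochastic matrix $q:\mathcal A\to\mathcal P(\mathcal S)$ satisfies

$$\sum_sq(s|x')W_s(y|x)=\sum_sq(s|x)W_s(y|x')\quad\text{for all }x,x',y.$$

A *strategy* $\sigma$ is a sequence of maps $\sigma_i:\mathcal C^{i-1}\to\mathcal S$. Under $\sigma$, the input $x^n$ produces $(y^n,z^n)$ with probability

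$$\prod_{i=1}^nQ_{\sigma_i(z^{i-1})}(y_i,z_i|x_i).$$

An uncorrelated $(n,J_n)$-code consists of a stochastic encoder $\{1,\ldots,J_n\}\to\mathcal P(\mathcal A^n)$ and a decoder $\mathcal B^n\to\{1,\ldots,J_n\}$. Let $M$ be the uniformly distributed message. Under $\sigma$, let $\hat M_\sigma$ be its estimate and $Z_\sigma^n$ the eavesdropper's output.

**Definition.** A number $R\ge0$ is an *achievable secrecy rate under coordinated attack* if there are uncorrelated $(n,J_n)$-codes with

$$\liminf_{n\to\infty}\frac1n\log J_n\ge R,\qquad\max_\sigma\mathbb P[\hat M_\sigma\ne M]\to0,\qquad\max_\sigma I(M\wedge Z_\sigma^n)\to0.$$

The supremum of these rates is denoted by $C_S^{\rm co}(\mathfrak Q)$.

For $q\in\mathcal P(\mathcal S)$, let $\bar Y_q$ denote the output of $\sum_sq(s)W_s$, and let $\bar Z_s$ denote the output of $V_s$. The capacity found in [1] is

$$R_S^*(\mathfrak Q)=\lim_{k\to\infty}\frac1k\sup_{P_{\bar U\bar X^k}}\Bigl(\min_qI(\bar U\wedge\bar Y_q^k)-\max_{s^k}I(\bar U\wedge\bar Z_{s^k}^k)\Bigr),\tag{3}$$

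where $\bar X^k$ is the input and $\bar U$ is a finite auxiliary variable. We compare it with the single-letter quantity

$$\overline R(\mathfrak Q):=\min_{q,q'\in\mathcal P(\mathcal S)}\max_{P_{\bar U\bar X}}\Bigl(I(\bar U\wedge\bar Y_q)-\sum_sq'(s)I(\bar U\wedge\bar Z_s)\Bigr).\tag{4}$$

The inner maximum is the secrecy capacity of an ordinary wiretap channel, so $|\mathcal A|$ values of $\bar U$ suffice [18, Ch. 17].

**Theorem 1.** *Let $|\mathcal A|,|\mathcal S|\ge2$. If $\mathfrak Q$ is symmetrizable, then $C_S^{\rm co}(\mathfrak Q)=0$. Otherwise*

$$\overline R(\mathfrak Q)-\Delta\le C_S^{\rm co}(\mathfrak Q)\le R_S^*(\mathfrak Q)\le\overline R(\mathfrak Q),$$

*where $\Delta:=\log\log|\mathcal S|+2\log\log|\mathcal A|+6$.*

**Theorem 2.** *For every integer $a\ge1$ there is a non-symmetrizable AVWC with $|\mathcal A|=2^{3a+1}$ and $|\mathcal S|\le(a+1)^{2^a}$ such that*

$$R_S^*\ge2a,\qquad C_S^{\rm co}\le a+\log(a+1)+3.$$

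*In particular, $(R_S^*-C_S^{\rm co})/\Delta\to1$ as $a\to\infty$.*

**Theorem 3.**

1. *There is an algorithm which approximates $C_S^{\rm co}(\mathfrak Q)$ to within $\frac32\log\log|\mathfrak Q|+4$ for every rational AVWC.*
2. *Let $\varphi:\mathbb N\to\mathbb Q_{\ge0}$ be computable with $\varphi(N)=o(\log\log N)$. No algorithm approximates $C_S^{\rm co}(\mathfrak Q)$ to within $\varphi(|\mathfrak Q|)$ for every rational non-symmetrizable AVWC.*

Part 1 follows from Theorem 1. Symmetrizability is a linear feasibility problem, and (4) can be evaluated to any precision by a grid search. The algorithm returns $0$ or an approximation of $\overline R-\Delta/2$. A channel with one input is symmetrizable, and a single state can be duplicated.

## IV. Discussion of Theorems 1–3

### A. Multi-letter vs. single-letter

Consider any expression formed by maxima and minima of rational combinations of mutual informations, taken over full probability simplices. Suppose that the number of letters and the sizes of the auxiliary alphabets can be computed from the channel. Then a grid search evaluates the expression. By Theorem 3, no such expression equals $C_S^{\rm co}$ on all non-symmetrizable AVWCs, or even stays within a constant of it.

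### B. Correlated randomness

In [1], the eavesdropper knows the correlated randomness. If it shares this knowledge, the strategy may depend on the code selected. Averaging then shows that some single code has small worst-case error and small worst-case leakage. Thus $C_S^{\rm co}$ is also the correlated random coding capacity in this situation, under both secrecy criteria of [1].

The converses behind Theorems 2 and 3 use only that

$$H(M|Y^n)=o(n)\quad\text{and}\quad I(M\wedge Z^n)=o(n)\quad\text{under every strategy.}\tag{5}$$

Hence Theorem 2 and part 2 of Theorem 3 remain true under weak secrecy. They also remain true if sender and receiver share a secret key of $o(n)$ bits.

## V. The Ladder Channel

### A. Signed tests

A *signed test* consists of rational channels $T_2,\ldots,T_k$ with a common input alphabet $\mathcal X$ and signs $\epsilon_2,\ldots,\epsilon_k\in\{\pm1\}$. We let $T_1$ be the identity channel. For a random $\Xi^n\in\mathcal X^n$, let $I_t(\Xi^n)$ be the mutual information between $\Xi^n$ and the output of $n$ uses of $T_t$. The *value* of the test is

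$$\Lambda:=\sup_{n,\,\Xi^n}\frac1n\sum_{t=2}^k\epsilon_tI_t(\Xi^n).$$

Let $\gamma$ be the number of negative signs. By adding a constant channel, we may assume $\gamma\ge1$.

**Lemma 4.** *From a Turing machine one can compute a signed test and a rational $\Lambda_0$ such that $\Lambda>\Lambda_0+1$ if the machine halts, and $\Lambda\le\Lambda_0$ otherwise.*

The proof is in Appendix B.

### B. Construction

Fix a signed test, an integer $h\ge1$ with $\mathcal X\subset\{0,1\}^h$, and a *guess* $g\in\{0,\ldots,h\}^k$. The entry $g_t$ is a guess of $I_t(\Xi^n)/n$. Put $\Lambda(g):=\sum_{t\ge2}\epsilon_tg_t$.

The following table defines observations $B_t,E_t$ of a letter $\Xi\in\mathcal X$, together with their guessed information rates $\beta_t,\eta_t$. All channel noises are independent.

| | $B_t$ | $E_t$ | $\beta_t$ | $\eta_t$ |
|---|---|---|---|---|
| $t=0$ or $t=k+1$ | constant | constant | $0$ | $0$ |
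| $t=1$ | constant | $\Xi$ | $0$ | $g_1$ |
| $2\le t\le k$, $\epsilon_t=+1$ | output of $T_t$ | constant | $g_t$ | $0$ |
| $2\le t\le k$, $\epsilon_t=-1$ | $\Xi$ | output of $T_t$ | $g_1$ | $g_t$ |

Put $c_t:=(4(k-t)+5)h$ for $1\le t\le k+1$, and $d_t:=c_t-2h$ for $1\le t\le k$. Then

$$c_t-d_t=d_t-c_{t+1}=2h.\tag{6}$$

Further let

$$a:=\sum_tc_t+2\sum_td_t,\qquad f:=h+2\sum_tc_t,\qquad L:=a+h,\qquad v:=L(f+a),$$

$$b_t:=\beta_t+\sum_{r\le t}(c_r+d_r)\quad(0\le t\le k),\qquad e_t:=\eta_t+\sum_{r\le t}c_r+\sum_{r<t}d_r\quad(1\le t\le k+1).$$

All $b_t$ and $e_t$ lie in $[0,L]$.

An input letter consists of the following registers:

- a test letter $\Xi\in\mathcal X$;
- $P_1,\ldots,P_{k+1}$, where $P_t$ has $2c_t$ bits;
- $N_1,\ldots,N_k$, where $N_t$ has $2d_t$ bits;
- $K$ with $f$ bits, $D$ with $2L+f+a$ bits, and $O$ with $v$ bits indexed by $\mathbb Z_v$.

Let $A\in\{0,1\}^a$ consist of the first halves of all $P_t$ together with all $N_t$. Let $F:=(\Xi,P_1,\ldots,P_{k+1})\in\mathbb F_{2^f}$.

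In every state, the channel draws $\theta$ uniformly from $\mathbb F_{2^f}$ and gives the receiver $O$, $\theta$ and $\tilde K:=K+\theta F$. The remaining outputs depend on the state.

- **Jamming states** $(t,\lambda)$, where $0\le t\le k$ and $\lambda$ is a length function on $\{0,1\}^a$. The receiver also obtains $t,P_{\le t},N_{\le t},B_t$ and the first $L-b_t+\lambda(A)$ bits of $D$. The eavesdropper obtains $A$.
- **Listening states** $(t,j)$, where $1\le t\le k+1$ and $j\in\mathbb Z_v$. The receiver also obtains the index $0$ and all of $D$. The eavesdropper obtains $P_{\le t},N_{<t},E_t$ and the window of $L-e_t$ cyclically consecutive bits of $O$ starting at $j$.

This defines a rational AVWC $\mathfrak Q_g$. It is not symmetrizable, because $O$ is always delivered. The sets $\mathcal A$ and $\mathcal S$ do not depend on $g$.

The registers have the following purposes. The length of the prefix of $D$ rewards the sender for making $A$ unpredictable. The output $\tilde K$ charges the sender for using $F$ as noise. The offsets $L-b_t$ and $L-e_t$ make all levels $t$ equally harmful when the guess is correct. The registers $P_t$ and $N_t$ make it unprofitable to mix levels.

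**Theorem 5.** *Let $R_0:=v+f+a$.*

1. *If some $\Xi^m$ satisfies $|I_t(\Xi^m)/m-g_t|\le1$ for $1\le t\le k$, then*
$$C_S^{\rm co}(\mathfrak Q_g)\ge R_0-\log((k+1)v)-2k-2.$$
2. *For every guess,*
$$C_S^{\rm co}(\mathfrak Q_g)\le R_0+\frac{\Lambda-\Lambda(g)}{k+\gamma}+\log(a+1)+4.$$

The two parts are proved in Sections VII and VIII.

### C. Proof of part 2 of Theorem 3

Given a Turing machine, take the test of Lemma 4 and replace every channel by its $\ell$-fold product. The new test has value at most $\ell\Lambda$, and we may take $h$ proportional to $\ell$. Call a guess *admissible* if $\Lambda(g)\ge\ell(\Lambda_0+1)-k$.

Suppose the machine halts. Take an input which achieves more than $\Lambda_0+1$, and place $\ell$ independent copies of it side by side. Rounding down its information rates gives an admissible guess to which part 1 of Theorem 5 applies.

Suppose the machine does not halt. Then part 2 bounds the capacity for every admissible guess by

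$$R_0-\frac{\ell-k}{k+\gamma}+\log(a+1)+4.$$

For a fixed machine we have $a=O(\ell)$ and $v=O(\ell^2)$, so the two bounds are separated by $\ell/(k+\gamma)-O(\log\ell)$. Also $|\mathfrak Q_g|\to\infty$ and $\log\log|\mathfrak Q_g|=O(\ell)$, whence $\varphi(|\mathfrak Q_g|)=o(\ell)$. As $\varphi$ is computable, a search finds an $\ell$ for which the separation exceeds $2\varphi(|\mathfrak Q_g|)+1$. Running the supposed algorithm on the finitely many admissible guesses would then decide the halting problem. ∎

## VI. Achievability Part of the Proof of Theorem 1

### A. Reduction

**Lemma 6.** *If $\mathfrak Q$ is not symmetrizable, then for every $P_{\bar U\bar X}$,*

$$C_S^{\rm co}(\mathfrak Q)\ge\min_{q\in\mathcal P(\mathcal S)}I(\bar U\wedge\bar Y_q)-\max_{s\in\mathcal S}I(\bar U\wedge\bar Z_s).$$

The proof is in Appendix A. It remains to find one distribution for which the right-hand side is at least $\overline R-\Delta$.

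### B. A small mixture of input distributions

Consider the following game. The maximizer chooses $P_{\bar U\bar X}$ and a metric $\rho\ge1/2$. The minimizer chooses $(s,s')\in\mathcal S^2$. The payoff is

$$\mathbb E\log\rho(\bar U,\bar Y_s)-I(\bar U\wedge\bar Z_{s'}).$$

By (2), it lies in an interval of length $2\log|\mathcal A|+1\le3\log|\mathcal A|$.

Replacing any metric $\rho$ by $(1+\rho)/2$ costs at most one bit. So by (2) and (4), the maximizer can obtain $\overline R-1$ against every mixed strategy. Since the minimizer has finitely many pure strategies, the minimax theorem gives a finitely supported mixture with expected payoff at least $\overline R-2$ against every $(s,s')$.

We thin out this mixture by sampling, as in [15], [16]. Draw

$$r:=\lfloor9(\log|\mathcal A|)^2\ln|\mathcal S|\rfloor+1\le8(\log|\mathcal A|)^2\log|\mathcal S|$$

independent samples. By Hoeffding's inequality, their average payoff against a given $(s,s')$ is below $\overline R-3$ with probability less than $|\mathcal S|^{-2}$. Hence there is a sample for which this happens for no pair.

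Let $T$ be uniform on this sample, generate $(\bar U,\bar X)$ according to $T$, and put $\bar U':=(T,\bar U)$. Then

$$I(\bar U'\wedge\bar Y_q)\ge I(\bar U\wedge\bar Y_q|T)\ge\min_s\mathbb E\log\rho_T(\bar U,\bar Y_s),$$

$$I(\bar U'\wedge\bar Z_{s'})\le\log r+I(\bar U\wedge\bar Z_{s'}|T).$$

Lemma 6 gives $C_S^{\rm co}\ge\overline R-3-\log r\ge\overline R-\Delta$. ∎

## VII. Proof of the Achievability Part of Theorem 5

### A. Reduction

Regard $n$ uses of $\mathfrak Q_g$ as one use of an AVWC whose states are the strategies of length $n$. This AVWC delivers $O^n$ and so is not symmetrizable. Lemma 6 yields

$$nC_S^{\rm co}(\mathfrak Q_g)\ge\min I(\bar U\wedge Y^n)-\max I(\bar U\wedge Z^n),\tag{7}$$

where the minimum is over mixtures of strategies and the maximum over strategies. We need two lemmas to evaluate this.

**Lemma 7.** *For all $n,c\ge1$ there is a binary $nc\times nc$ matrix $H$ with the following property. In the code $\{(\alpha,\alpha H)\}$, let position $i$ consist of the $i$-th blocks of $c$ bits of $\alpha$ and of $\alpha H$. Then the projection onto any $pn$ positions has dimension between $nc(p+\hat p)-n$ and $nc(p+\hat p)$.*

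*Proof.* The dimension is $ncp$ plus the rank of an $nc(1-p)\times ncp$ submatrix of $H$. Choose $H$ uniformly. The kernel of the submatrix on its shorter side has expected size less than $2$. So its rank is below $nc\hat p-n$ with probability less than $2^{-n}$. A union bound over the sets of positions finishes the proof. ∎

**Lemma 8.** *Let $\bar U$, $(Y_\pi)_{\pi\in\mathcal G}$ and $\Pi\in\mathcal G$ be finite random variables with any joint law. Put*

$$\imath_\pi:=\log\frac{P_{Y_\pi|\bar U}(Y_\pi|\bar U)}{P_{Y_\pi}(Y_\pi)}.$$

*Then $\mathbb E\,\imath_\Pi\le I(\bar U\wedge\Pi,Y_\Pi)\le\mathbb E\,\imath_\Pi+\log|\mathcal G|$.*

*Proof.* The lower bound is (2) with $\rho(u,(\pi,y))=P_{Y_\pi|\bar U}(y|u)/P_{Y_\pi}(y)$. For the upper bound, estimate $H(\Pi,Y_\Pi)$ by the cross entropy with the distribution $P_{Y_\pi}(y)/|\mathcal G|$. Bound $H(\Pi,Y_\Pi|\bar U)$ from below using $\mathbb P[\Pi=\pi,Y_\pi=y|u]\le P_{Y_\pi|\bar U}(y|u)$. ∎

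### B. The input distribution

Let $n$ be a multiple of $m$, and choose the registers independently as follows.

- $\Xi^n$ consists of independent copies of $\Xi^m$.
- $P_t^n$ is a uniform word of the code of Lemma 7 with $c=c_t$.
- $N_t^n,K^n,D^n,O^n$ are uniform.

In particular, $A^n$ is uniform. The variable $\bar U$ contains all registers except the $N_t^n$. Of $N_t^n$ it contains only the coset modulo the code of Lemma 7 with $c=d_t$, as in coset coding [19].

Suppose that a register is read on a fixed set of $pn$ positions. The information density with $\bar U$ is then a constant, which lies in

$$\begin{aligned}&[\,nc_t(p+\hat p)-n,\ nc_t(p+\hat p)\,]&&\text{for }P_t,\\&[\,nd_t(p-\hat p),\ nd_t(p-\hat p)+n\,]&&\text{for }N_t.\end{aligned}\tag{8}$$

The second line is $2nd_tp$ minus the dimension of the projection.

For a sequence of levels $t_1,\ldots,t_n$, let $p_t$ be the fraction of positions with $t_i\ge t$. Let $t^*$ be the largest $t$ with $p_t\ge1/2$. Let $\mathcal I$ be the set of positions with $t_i\ne t^*$, and put $\mu:=|\mathcal I|/n$. Then

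$$\mu=1-p_{t^*}+p_{t^*+1}\le\sum_t\hat p_t.\tag{9}$$

For each fixed $t$, the information density of $(\Xi^n,B_t^n)$ is a sum of i.i.d. terms. Its mean absolute deviation is therefore $o(n)$. As there are finitely many levels, the density of $(\Xi^n,B_{t^*}^n)$ differs from $n\beta_{t^*}$ by at most $n+o(n)$ in expectation, however $t^*$ depends on the input. The same holds for $E_{t^*}^n$ and $n\eta_{t^*}$.

### C. The receiver

Let $t_i$ be the index in the receiver's $i$-th output. Write the number of delivered bits of $D_i$ as $L-b_{t_i}+\lambda_i$. In a listening state, $t_i=0$ and $\lambda_i=L+f+a$. We claim that

$$\mathbb E\sum_i\lambda_i\ge na.\tag{10}$$

Fix the strategy and the eavesdropper's noise. At a jamming step, write down the prefix codeword of $A_i$. At a listening step, write down $F_i$, $A_i$ and the window of $O_i$, padded to $\lambda_i$ bits. A reader of this string can reconstruct each $Z_i$, and hence the next state. The strings therefore form a prefix-free set and determine $A^n$. Their expected length is at least $H(A^n)=na$, which proves (10).

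Let $\Pi:=(t_i,\lambda_i)_{i\le n}$, which is a function of $Y^n$. Give the receiver the missing letters of $B_{t^*}^n$. They are generated from $\Xi_{\mathcal I}$ by unused noise, so they add at most $nh\,\mathbb E\mu$ to the mutual information. Then discard the observations $B_{t_i}$ at positions $i\in\mathcal I$.

For a fixed value of $\Pi$, the remaining observations are $O^n$, the pair $(\theta^n,\tilde K^n)$, the prefixes of $D^n$, the letters read from each $P_t^n$ and $N_t^n$, and $B_{t^*}^n$. These are independent, both unconditionally and given $\bar U$. Their information densities thus add, and Lemma 8 and (8) give

$$\begin{aligned}\frac1nI(\bar U\wedge Y^n)\ge{}&v+f-k-1-o(1)\\&+\mathbb E\Bigl[\frac1n\sum_i(L-b_{t_i}+\lambda_i)+\sum_{t=1}^k\bigl(c_t(p_t+\hat p_t)+d_t(p_t-\hat p_t)\bigr)+\beta_{t^*}-h\mu\Bigr].\end{aligned}$$

By the definition of $b_t$,

$$\frac1n\sum_ib_{t_i}\le\sum_{t=1}^k(c_t+d_t)p_t+\beta_{t^*}+h\mu.$$

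By (6) and (9), $\sum_t(c_t-d_t)\hat p_t\ge2h\mu$. Together with (10), this shows

$$\frac1nI(\bar U\wedge Y^n)\ge R_0+L-k-1-o(1).\tag{11}$$

### D. The eavesdropper

The output of a listening state of level $k+1$ determines $A$. We may therefore assume that only listening states are used. Let $\Pi=(t_i,j_i)_{i\le n}$ be the state sequence, which takes at most $((k+1)v)^n$ values.

Represent the letters of each $E_t^n$ as functions of the letters of $\Xi^n$ and of independent noise. For a fixed sequence $\pi$, let $Z_\pi$ consist of:

- the windows of $O^n$ and the letters read from the $P_t^n$ and $N_t^n$;
- the complete sequence $E_{t^*}^n$;
- the noise of all $E_t^n$ with $t\ne t^*$.

The last item contributes nothing to the information density. Since $Z^n$ is a function of $(\Pi,Z_\Pi,\Xi_{\mathcal I})$,

$$I(\bar U\wedge Z^n)\le I(\bar U\wedge\Pi,Z_\Pi)+nh\,\mathbb E\mu.$$

The registers $P_t$ and $N_{t-1}$ are both read on $p_tn$ positions. Lemma 8 and (8) give

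$$\begin{aligned}\frac1nI(\bar U\wedge Z^n)\le{}&\log((k+1)v)+k+1+o(1)\\&+\mathbb E\Bigl[\frac1n\sum_i(L-e_{t_i})+\sum_{t=1}^{k+1}c_t(p_t+\hat p_t)+\sum_{t=2}^{k+1}d_{t-1}(p_t-\hat p_t)+\eta_{t^*}+h\mu\Bigr].\end{aligned}$$

Here

$$\frac1n\sum_ie_{t_i}\ge\sum_{t=1}^{k+1}c_tp_t+\sum_{t=2}^{k+1}d_{t-1}p_t+\eta_{t^*}-h\mu.$$

Every listening state reads $P_1$, so $\hat p_1=0$. By (6) and (9), the bracket is at most $L+\sum_{t\ge2}(c_t-d_{t-1})\hat p_t+2h\mu\le L$.

Inserting this and (11) into (7) and letting $n\to\infty$ proves part 1 of Theorem 5. ∎

## VIII. The Converses

### A. Theorem 1

Fixed state sequences are strategies. So a symmetrizable channel has capacity zero [17], [22], and $C_S^{\rm co}\le R_S^*$ by [1].

Fix $q,q'$ and let $S^k$ be i.i.d. according to $q'$. The maximum over $s^k$ in (3) is at least $I(\bar U\wedge S^k,\bar Z_{S^k}^k)$. This is the information given by a memoryless channel with output $(S,Z)$. The Csiszár–Körner single-letterization [18, Ch. 17] now bounds every term of (3) by the inner maximum in (4). Hence $R_S^*\le\overline R$. ∎

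### B. Two estimates

The first estimate is a collision bound of the kind used in privacy amplification [23].

**Lemma 9.** *Let $\theta^n$ be uniform on $\mathbb F_{2^f}^n$ and independent of $(G,K^n,F^n)$. Put $\tilde K_i=K_i+\theta_iF_i$. Then*

$$H(\tilde K^n|\theta^n,G)\ge H(F^n|G)-n.$$

*Proof.* First let $n=1$ and let $G$ be constant. Two distinct values of $(K,F)$ give the same $\tilde K$ with probability at most $2^{-f}$. By Jensen's inequality,

$$H(\tilde K|\theta)\ge-\mathbb E\log\bigl(P_F(F)+2^{-f}\bigr)\ge H(F)-1.$$

The last step holds because $(P_F+2^{-f})/2$ is a distribution. In general, replace $F_i$ by $\tilde K_i$ one position at a time. At step $i$, apply the bound conditionally on $G$, $\tilde K^{i-1}$, $F_{i+1}^n$ and $(\theta_j)_{j\ne i}$. ∎

For the second estimate, suppose the jammer observes $A^{i-1}$. The *predicting strategy* chooses the length function

$$\lambda_i(\alpha):=\Bigl\lceil-\log\tfrac12\bigl(\mathbb P[A_i=\alpha|A^{i-1}]+2^{-a}\bigr)\Bigr\rceil.$$

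It satisfies $\mathbb E\lambda_i(A_i)\le H(A_i|A^{i-1})+2$. Let $D_i'$ be a string of length $w+\lambda_i(A_i)$, where $w$ is constant. Describing first its length and then its bits gives

$$H(D'^n)\le H(A^n)+n\bigl(w+2+\log(a+1)\bigr).\tag{12}$$

### C. Theorem 2

The input is $(A,K,D)$ with $A,K\in\mathbb F_{2^a}$ and $D\in\{0,1\}^{a+1}$. The states are the length functions. The receiver obtains a uniform $\theta$, the value $K+\theta A$, and the first $\lambda(A)$ bits of $D$. The eavesdropper obtains $A$. The first bit of $D$ is always delivered, so the channel is not symmetrizable.

In (3), let $A_1=\cdots=A_k=T$ and $\bar U=(T,K^k,D^k)$, with independent uniform components. Kraft's inequality gives $\mathbb E\lambda(T)\ge a$ for every state. So the receiver's term is at least $2ak$, while the eavesdropper's term is $a$. Thus $R_S^*\ge2a$.

Against the predicting strategy, Lemma 9 and (12) give

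$$I(M\wedge Y^n)\le na+n-H(A^n|M)+H(A^n)+n\bigl(2+\log(a+1)\bigr).$$

By (5), $H(A^n)-H(A^n|M)=o(n)$ and $H(M)\le I(M\wedge Y^n)+o(n)$. This proves the upper bound. The last claim follows from Theorem 1 and $\Delta\le a+O(\log a)$. ∎

### D. Theorem 5

Consider codes satisfying (5). We drop the superscript $n$ and put $\bar U:=(M,O)$ and $G_t:=(P_{\le t},N_{<t})$. Let

- $\mathsf b_t$ be the mutual information between the input and $(P_{\le t},N_{\le t},B_t)$;
- $\mathsf e_t$ be the mutual information between the input and $(G_t,E_t)$;
- $\mathsf d:=na-H(A)\ge0$.

*1) One pair of attacks.* Fix $1\le t\le k+1$. Against the receiver, use level $t-1$ with the predicting strategy, and write the output as $(O,Y')$. For the eavesdropper, use a constant listening state $(t,j)$. Write its output as $(O_{[j]},Z')$, where $Z'=(G_t,E_t)$ and $O_{[j]}$ collects the windows of length $w:=L-e_t$. By (5),

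$$H(\bar U)\le H(O)+I(\bar U\wedge Y')+o(n),$$

$$H(M)\le H(\bar U|Z',O_{[j]})+o(n)=H(\bar U)-I(\bar U\wedge Z')-H(O_{[j]}|Z')+o(n).$$

The output $Z'$ depends on at most $n(f+a)$ input bits. Shearer's inequality therefore gives

$$\frac1v\sum_jH(O_{[j]}|Z')\ge\frac wvH(O|Z')\ge\frac wvH(O)-n,$$

where we used $w(f+a)\le v$. Averaging over $j$ and using $H(O)\le nv$, we obtain

$$H(M)\le n(v-L+e_t+1)+I(\bar U\wedge Y')-I(\bar U\wedge Z')+o(n).\tag{13}$$

Put $Y^\circ:=(P_{<t},N_{<t},B_{t-1})$, and let $D'$ denote the delivered prefixes. Lemma 9 with $G=(\bar U,Y^\circ)$ gives

$$\begin{aligned}I(\bar U\wedge Y')&\le H(D')+H(Y^\circ)+nf+n-H(Y^\circ,F|\bar U)\\&=H(D')+nf+n+\mathsf b_{t-1}-H(F,N_{<t}|\bar U).\end{aligned}$$

The equality holds because $H(Y^\circ,F|\bar U)=H(F,N_{<t}|\bar U)+H(B_{t-1}|\Xi)$.

On the other hand, $Z'$ depends on the input only through $(F,N_{<t})$. Hence

$$I(\bar U\wedge Z')\ge\mathsf e_t-H(F,N_{<t}|\bar U).$$

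The two conditional entropies cancel in (13). Bounding $H(D')$ by (12), we arrive at

$$H(M)\le n\bigl(R_0+\log(a+1)+4\bigr)-\mathsf d+\mathsf x_t+o(n),\tag{14}$$

where $\mathsf x_t:=\mathsf b_{t-1}-\mathsf e_t-n(b_{t-1}-e_t)$.

*2) Summing over the ladder.* We have

$$\mathsf b_0=0,\qquad\mathsf b_1\le H(P_1)+2nd_1,\qquad\mathsf e_1=H(P_1)+H(\Xi|P_1).$$

For $2\le t\le k$,

$$\mathsf b_t-\mathsf e_t\le2nd_t+I(\Xi\wedge B_t|G_t)-I(\Xi\wedge E_t|G_t).$$

The last difference equals $I(\Xi\wedge B_t|G_t)$ if $\epsilon_t=+1$, and $H(\Xi|E_t,G_t)$ if $\epsilon_t=-1$. Neither decreases when $G_t$ is replaced by its component $P_1$. Applying the definition of $\Lambda$ for each value of $P_1$ gives

$$\sum_{t=2}^k(\mathsf b_t-\mathsf e_t)\le2n\sum_{t=2}^kd_t+n\Lambda+\gamma H(\Xi|P_1).$$

Furthermore, $H(P_1)\ge nc_1-\mathsf d$ and $\mathsf e_{k+1}\ge H(A)=na-\mathsf d$. Altogether,

$$\gamma(\mathsf b_0-\mathsf e_1)+\sum_{t=2}^{k+1}(\mathsf b_{t-1}-\mathsf e_t)\le n\Bigl(\Lambda-(\gamma-1)c_1-\sum_tc_t\Bigr)+\gamma\mathsf d.$$

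The same combination of the numbers $b_{t-1}-e_t=\beta_{t-1}-\eta_t-c_t$ equals $\Lambda(g)-(\gamma-1)c_1-\sum_tc_t$. Therefore

$$\gamma\mathsf x_1+\sum_{t=2}^{k+1}\mathsf x_t\le n\bigl(\Lambda-\Lambda(g)\bigr)+\gamma\mathsf d.$$

Add the inequalities (14) with weights $\gamma,1,\ldots,1$, which sum to $k+\gamma$. The deficiency $\mathsf d$ receives the coefficient $-k$ and can be dropped. Division by $n(k+\gamma)$ proves part 2 of Theorem 5. ∎

## IX. Discussion

For non-symmetrizable channels, the capacity of [1] is correct up to a doubly logarithmic term even when the jammer hears everything the eavesdropper has received so far. That term can be as large as half the capacity, and no algorithm determines it for all channels. The cause is visible in Theorem 2. Against an uncoordinated jammer, one random choice can be reused throughout a block. Against a coordinated one it must be renewed, and renewal costs rate.

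Our reduction lets the alphabets grow. It does not produce one fixed AVWC whose capacity is an uncomputable number. It also leaves open whether some fixed multiple of $\log\log|\mathfrak Q|$ is unattainable as an error bound. Jammers with non-causal observations are not covered.

## Appendix A: Proof of Lemma 6

Let $I_B$ and $I_E$ denote the minimum and the maximum in the lemma, and assume $I_B>I_E$. Fix a small $\delta>0$ and put $m:=\lceil\delta n\rceil$. *Negligible* will mean exponentially small in $n$, uniformly in the strategy.

A *word* is a pair $c=(u^n,x^m)$. It is sent by passing $u^n$ through $P_{\bar X|\bar U}$ and appending the *tag* $x^m$. A random word has independent letters, distributed according to $P_{\bar U}$ in the first part and uniformly in the tag.

A *transcript* is a pair $\omega=(s^{n+m},z^{n+m})$. Let $p(y,\omega|c)$ be the probability of the outputs $y$ and $z^{n+m}$ under the fixed states $s^{n+m}$. Let $p(\omega|c)$ be its marginal, and $p(\omega)$ the mean of this over a random word. Transcripts with $p(\omega)=0$ are discarded.

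Let $\Omega_\sigma$ be the set of transcripts consistent with $\sigma$. Under $\sigma$, the law of $(y,\omega)$ given $c$ is the restriction of $p(y,\omega|c)$ to $\Omega_\sigma$. In particular, $\sum_{\omega\in\Omega_\sigma}p(\omega)=1$.

*1) The ideal experiment.* Suppose a fresh random word is sent. Each of its letters is then independent of the past and of the current state. This has three consequences.

(i) Put $\Gamma:=2^{n(I_E+\delta)}|\mathcal A|^m$. By Azuma's inequality, the probability that $p(\omega|c)>\Gamma p(\omega)$ is negligible.

(ii) Apply the minimax theorem to (2), restricted to metrics bounded below by a small positive constant. This gives a positive metric with $\mathbb E\log\rho(\bar U,\bar Y_s)\ge I_B-\delta$ for all $s$. Say that a word *passes* if

$$\prod_{i\le n}\rho(u_i,y_i)\ge\Theta:=2^{n(I_B-2\delta)}.$$

By Azuma's inequality, the word sent fails to pass with negligible probability.

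(iii) Let $\mathcal D$ be the compact set of distributions of the form

$$(x,x',y)\mapsto|\mathcal A|^{-1}\sum_sr(x',s)W_s(y|x),\qquad r\in\mathcal P(\mathcal A\times\mathcal S).$$

Let $\mathcal D'$ be its image under the exchange of $x$ and $x'$. A common element would have uniform marginals in $x$ and $x'$. It would thus give stochastic matrices $q,q'$ with

$$\sum_sq(s|x')W_s(y|x)=\sum_sq'(s|x)W_s(y|x'),$$

and $(q+q')/2$ would symmetrize the channel. So the two sets have a distance $3\zeta>0$.

Say that $c$ *beats* $c'$ if the joint type of their tags and the last $m$ outputs is within $\zeta$ of $\mathcal D$. Two words cannot beat each other. Fix $c'$ and the history of the first $n$ uses. By Azuma's inequality, the word sent fails to beat $c'$ with negligible probability.

*2) The code.* Put $L_n:=\lceil\Gamma2^{n\delta}\rceil$ and $J_n:=\lfloor\Theta/L_n\rfloor$. Draw $J_nL_n$ independent random words $c_w$ and divide them into $J_n$ bins of size $L_n$. The sender transmits a uniformly chosen word from the bin of the message. The receiver looks for a passing word which beats all other passing words.

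For fixed $y$, a random word passes with probability at most $1/\Theta$, by Markov's inequality. So the probability that at least $n^2$ words pass for some $y$ is at most $|\mathcal B|^n/(n^2)!$.

*3) Secrecy.* We use truncation and concentration as in [1]. Let $r_\omega(c):=p(\omega|c)/p(\omega)$ if this ratio is at most $\Gamma$, and $r_\omega(c):=0$ otherwise. Let $\bar r_\omega\le1$ be its mean.

By Bernstein's inequality, the average of $r_\omega$ over a bin differs from $\bar r_\omega$ by more than $2^{-n\delta/4}$ with probability at most $2e^{-2^{n\delta/2}/3}$. With high probability, this happens for no bin and no transcript.

By (i), $\sum_{\Omega_\sigma}p(\omega)(1-\bar r_\omega)$ is negligible. Consequently, for every message and strategy, the truncation removes negligible mass, and the transcript law is negligibly far in total variation from $p$ on $\Omega_\sigma$. Continuity of entropy [18, Lemma 2.7] gives strong secrecy.

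*4) Reliability.* Say that $c$ *loses* against a family of words if it does not pass, or fails to beat a passing member. Let $\varepsilon_\omega$ be the probability, in the ideal experiment and given $\omega$, that the fresh word loses against the whole codebook. Which words pass is decided by the first $n$ outputs. So if fewer than $n^2$ words pass for every $y$, then $\sum_{\Omega_\sigma}p(\omega)\varepsilon_\omega$ is negligible by (ii) and (iii).

We expose the words one at a time, as in [17]. Put

$$\xi_w(\omega):=r_\omega(c_w)\,\mathbb P[c_w\text{ loses against }c_1,\ldots,c_{w-1}\mid c_w\text{ sent},\ \omega]\in[0,\Gamma].$$

Its conditional mean $\bar\xi_w$ given $c_1,\ldots,c_{w-1}$ is at most $\varepsilon_\omega$, because losing is monotone in the family. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{\sum_w(\xi_w-2\bar\xi_w)/\Gamma}\le1$. Thus, except with probability $e^{-n^2}$,

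$$\sum_w\xi_w(\omega)\le2J_nL_n\varepsilon_\omega+\Gamma n^2.$$

With high probability this holds for all $\omega$, and also with the order of the words reversed.

A decoding error requires the word sent to lose against its predecessors or against its successors. The average error is therefore at most the truncated mass plus

$$4\sum_{\omega\in\Omega_\sigma}p(\omega)\varepsilon_\omega+\frac{2\Gamma n^2}{J_nL_n},$$

which is negligible. Hence some codebook is both reliable and secure. Its rate tends to $(I_B-I_E-4\delta-\delta\log|\mathcal A|)/(1+\delta)$. Let $\delta\to0$. ∎

## Appendix B: Proof of Lemma 4

Symbols in this appendix are local. For real $n\times n$ matrices, put $\tau:=\operatorname{tr}/n$ and $\|M\|^2:=\tau(M^{\mathsf T}M)$.

We use the following form of MIP\*=RE [11]. From a Turing machine one can compute a finite set $\mathcal V$, a partition of it into classes, and a set $\mathcal E$ of two-element subsets, with these properties.

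- If the machine halts, there are real orthogonal projections $(P_v)_{v\in\mathcal V}$ in some dimension which sum to $I$ over each class and satisfy $P_vP_{v'}=0$ for $\{v,v'\}\in\mathcal E$.
- Otherwise, all real positive semidefinite matrices $M_v$ which sum to $I$ over each class satisfy $\sum_{\mathcal E}\tau(M_vM_{v'})\ge1/2$, in every dimension.

Here $\mathcal V$ consists of the question–answer pairs of the two players, the classes are the questions, and $\mathcal E$ lists the losing pairs. The second property is soundness for strategies on a maximally entangled state. The passage from a perfect strategy to real projections is carried out in [12, Section 4].

*1) A quadratic penalty.* For positive semidefinite matrices $K_v$, put

$$\Psi:=\sum_{\text{classes }J}\Bigl\|\sum_{v\in J}K_v-I\Bigr\|^2+2\sum_{\mathcal E}\tau(K_vK_{v'}).$$

Let $\delta:=1/(30(|\mathcal E|+1))$. We claim that $\Psi\ge\delta^2$ if the machine does not halt.

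Suppose that $\Psi<\delta^2$. For a class with sum $S$, write $K_v=S^{1/2}M_vS^{1/2}$, where the $M_v$ are positive semidefinite and sum to $I$. With $R:=S^{1/2}-I$,

$$K_v-M_v=RM_vR+RM_v+M_vR.$$

Both $\|R\|$ and $\|R^2\|$ are at most $\|S-I\|<\delta$, so $\|K_v-M_v\|\le3\delta$. It follows that $\tau(M_vM_{v'})\le10\delta$ on $\mathcal E$. This contradicts the second property.

*2) The penalty in terms of mutual information.* Let $X=(X_v)_{v\in\mathcal V}$ be random vectors in $\mathbb R^n$, viewed as $n$ letters from $\mathbb R^{\mathcal V}$. Only finitely supported and Gaussian $X$ will occur. For $u\in\mathcal U:=\{-1,0,1\}^{\mathcal V}$, put $X_u:=\sum_vu_vX_v$. We identify $v$ with the corresponding unit vector.

For $t\in[0,1]^{\mathcal U}$, let

$$Y_t:=(\sqrt{t_u}\,X_u+N_u)_{u\in\mathcal U},\qquad F_X(t):=I(X\wedge Y_t),\qquad K_u:=\operatorname{Cov}(X_u|Y_t),$$

with independent standard Gaussian noises and information measured in nats. The derivative formulas of [20], [21], applied conditionally on the other observations, state that

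$$\frac{\partial F_X}{\partial t_u}=\frac12\mathbb E\operatorname{tr}K_u,\qquad\frac{\partial^2F_X}{\partial t_u^2}=-\frac12\mathbb E\operatorname{tr}K_u^2.\tag{15}$$

Let $\langle\cdot\rangle_J$ denote the average over all $u$ with support $J$. Then $\langle K_u\rangle_J=\sum_{v\in J}K_v$. By Jensen's inequality,

$$\tilde\Psi:=\sum_{\text{classes }J}\bigl\langle\|K_u-I\|^2\bigr\rangle_J+\sum_{\{v,v'\}\in\mathcal E}\Bigl(\bigl\langle\|K_u\|^2\bigr\rangle_{\{v,v'\}}-\|K_v\|^2-\|K_{v'}\|^2\Bigr)\ge\Psi.$$

Now $\tilde\Psi$ is a rational affine combination of the $\tau(K_u)$ and $\tau(K_u^2)$. For a rational $\varepsilon\in(0,1]$, let $\Phi(X)$ be the average of $\mathbb E\tilde\Psi$ over $t\in[0,\varepsilon]^{\mathcal U}$ with density $\prod_u30\varepsilon^{-5}t_u^2(\varepsilon-t_u)^2$. This density and its first derivatives vanish on the boundary. So (15) and integration by parts give

$$\Phi(X)=r+\frac1n\int_{[0,\varepsilon]^{\mathcal U}}\kappa(t)F_X(t)\,dt,\tag{16}$$

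where $r$ is the number of classes and $\kappa$ is a computable polynomial. Neither depends on $n$. If the machine does not halt, then $\Phi(X)\ge\delta^2$ for every $X$.

*3) The halting case.* Below, $C$ denotes constants computable from $\mathcal V$ and $\mathcal E$ alone. Let the $X_v$ be independent centered Gaussians with covariances $P_v$. Then $\tilde\Psi=0$ at $t=0$. The joint covariance $\Sigma$ is a projection, and the posterior covariance is

$$\Sigma(I+\Sigma T\Sigma)^{-1}\Sigma,\qquad T:=\sum_ut_u\,uu^{\mathsf T}\otimes I.$$

It differs from $\Sigma$ by at most $\varepsilon|\mathcal U||\mathcal V|$ in operator norm. Hence $\Phi(X)\le C\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le\delta^2/4$.

Round all coordinates of $X$ towards zero onto a finite rational grid, with mean square error at most $\eta^2$, where $\eta\le1/2$. Call the result $X'$. All coordinates have variance at most one, so the grid depends only on $\eta$.

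Let $B$ and $B'$ be the noiseless parts of $Y_t$ for $X$ and $X'$. Split the noise into independent parts of variances $1-\eta$ and $\eta$, and add these to $B$ and to $B'-B$, respectively. Data processing and the first formula in (15) give

$$I(B'\wedge B'+N)\le I(B\wedge B+N)+\frac{\eta\,\mathbb E|B|^2}{2(1-\eta)}+\frac{\mathbb E|B'-B|^2}{2\eta}.$$

The same holds with $B$ and $B'$ exchanged, so $|F_X-F_{X'}|\le C\eta n$. By (16), we can compute an $\eta$, and hence a finite alphabet $\mathcal X$, for which $\Phi(X')\le\delta^2/2$.

*4) Finitely many rational channels.* For inputs in $\mathcal X^n$, the function $F_X/n$ is bounded and, by (15), Lipschitz. Both constants are computable and independent of $n$. So the integral in (16), including the conversion from nats to bits, is uniformly approximated by a finite sum with rational nodes and weights.

At each node, replace the Gaussian channel by a rational one whose single-letter mutual information is uniformly close over $\mathcal P(\mathcal X)$. This can be done effectively, by quantizing the output and rounding the probabilities. The error per letter does not grow with $n$. Indeed, exchange the channels one position at a time. Each exchange changes the information by a difference of single-letter informations, conditioned on the other outputs.

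We obtain rational channels $T_j$ and rational numbers $w_j$ such that, for all $n$ and all inputs in $\mathcal X^n$,

$$\Bigl|\,r-\Phi(X)-\frac1n\sum_jw_jI_j(X)\Bigr|\le\frac{\delta^2}8.$$

The supremum of $\frac1n\sum_jw_jI_j(X)$ is thus at least $r-\frac58\delta^2$ if the machine halts, and at most $r-\frac78\delta^2$ otherwise. Multiply by an integer larger than $4/\delta^2$ which clears all denominators, and repeat each channel according to its weight. This is the required signed test. ∎
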